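# A Short Proof that Regular Data Languages are Passively Learnable in Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular data languages are the languages of deterministic register automata (DRA) with equality tests, in the model of Benedikt, Ley and Puppis. Balachander, Filiot and Gentilini showed that, if data can be compared in polynomial time, these languages have a polynomial-time passive learner. The learner is consistent with its input, and it returns the minimal DRA of the target language once the input contains a characteristic sample, whose total length is polynomial in the size of that DRA. The hard step of their proof bounds the length of distinguishing words, using symbolic bisimulations and chains of subgroups of the symmetric group.

We give a short proof of the same theorem, for the same algorithm. The hard step becomes a counting argument: every round of Moore's partition refinement at least halves a product of class sizes, which has one factor per control state. No theorem of group theory is used. The only result we quote is the construction of the minimal DRA, which defines the target.

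**2012 ACM Subject Classification** Theory of computation → Formal languages and automata theory

**Keywords and phrases** Register automata, passive learning, characteristic samples, partition refinement

## 1 Introduction

Register automata, due to Kaminski and Francez [10], read words over an infinite alphabet of data. They keep a bounded number of data in memory and test each new letter for equality with them. We work with the deterministic variant (DRA) of Benedikt, Ley and Puppis [4], whose memory is a list of distinct data ordered by last appearance. In this model every recognizable language $L$ has a canonical minimal automaton $\mathcal A_L$.

**Passive learning of data languages.** A passive learner receives finitely many words, labelled positive or negative, and must produce an automaton that agrees with the labels. Following Gold [8] and de la Higuera [6], one also asks that each target language have a small *characteristic* sample, whose presence in the input forces the right answer. For DFA this is achieved by the RPNI algorithm [15]. Balachander, Filiot and Gentilini extended RPNI to DRA, in an incremental form close to that of Bohn and Löding [5], and obtained the following result. The size of a sample is counted in letters.

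▶ **Theorem 1** ([2]). *Assume that data can be compared in polynomial time. There is an algorithm with the following properties.*

1. *Given a consistent sample $S$, it returns in polynomial time a DRA consistent with $S$.*
2. *Every regular data language $L$ has an $L$-consistent sample $S_L$, of size polynomial in the size of $\mathcal A_L$, such that on every $L$-consistent sample containing $S_L$ the algorithm returns a DRA isomorphic to $\mathcal A_L$.*

**Short distinguishing words.** The main difficulty is to show that two inequivalent configurations of a DRA are distinguished by a word of polynomial length. Pumping in a product automaton gives only an exponential bound, since two memories can overlap in exponentially many ways.

The earlier solutions that we know describe the structure of the equivalences between configurations. Reordering a memory may or may not change the accepted language, so these descriptions involve permutation groups. The proof in [2] adapts a method of Murawski, Ramsay and Tzevelekos [13]. It abstracts pairs of configurations by partial permutations, shows that a symbolic bisimulation is sound and complete, extracts subgroups from its approximants, and applies Babai's bound on subgroup chains [1]. The polynomial equivalence tests of [14] and of Fujinami [7] also rest on permutation groups; see [3] for equivalence and minimization in extensions of the present model.

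The shortest earlier route that we know is to adapt the termination argument of Moerman et al. for learning nominal automata [11]. It relies on least supports and local symmetry groups, and has three cases: a refinement creates an orbit, enlarges a support, or replaces a symmetry group by a proper subgroup. Each kind of progress must then be bounded separately.

**Contributions.** We observe that the structure of the equivalence classes is not needed, because their sizes suffice. Restrict a DRA with $n$ states and $k$ registers to $2k+1$ data. By symmetry, the size of the class of a configuration depends only on its control state. When a class splits, one of the pieces has at most half its size. Hence a product of $n$ class sizes is at least halved at each refinement, and there are at most $n\log_2(n(2k+1)^k)$ refinements. This argument (Lemma 3 and Theorem 11) replaces the symbolic relations, supports, subgroups and case analysis above.

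Its ingredients are classical. The refinement is Moore's [12], and looking at the smaller half is familiar from Hopcroft's algorithm [9]. The restriction to finitely many data goes back to [10]. It is used in [13] for exponential bounds, and with $2k+1$ data for pairs of configurations in [16]. We have not found these ingredients combined to give a polynomial bound.

The algorithm, the test in Lemma 5 and the plan of the identification proof are those of [2], and we prove everything we need about them. This part also becomes shorter. A single invariant, the absence of *conflicts*, removes the need to define completable automata and to construct their completions. Section 4 proves item 1 of Theorem 1, and Section 5 proves item 2.

## 2 Preliminaries

**Data words.** Let $\mathcal D$ be a countably infinite, well-ordered set of *data*, which can be compared in polynomial time. Words are ordered by length and then lexicographically. This is a well-order, and "least" always refers to it.

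A *renaming* is a bijection $\pi:\mathcal D\to\mathcal D$, applied to words letter by letter. A *swap* is a renaming that exchanges two data and fixes the others. We write $u\simeq v$ if $u=\pi(v)$ for some renaming $\pi$. This holds exactly when $u$ and $v$ have the same length and the same equalities between positions, so it is decidable in polynomial time.

The word $w[d/b]$ is $w$ with every $d$ replaced by $b$. The word $\mathsf{drop}_E(w)$ is $w$ with the positions in $E$ deleted. For a repetition-free word $\sigma$ and a datum $a$, let $\mathsf{dup}(\sigma a)=\{j\le|\sigma| : \sigma[j]=a\}$. This set has at most one element, and the positions of $\sigma a$ outside it hold distinct data.

**Register automata.** A transition appends the input letter to the memory, checks the resulting pattern of equalities, and erases some positions.

▶ **Definition 2** ([4, 2]). *A* DRA *is a tuple $\mathcal A=\langle Q,\lambda,T,q_0,F\rangle$. Here $Q$ is a finite set of states, $q_0\in Q$ is initial, $F\subseteq Q$ is the set of final states, and $\lambda:Q\to\mathbb N$ satisfies $\lambda(q_0)=0$. The set $T$ consists of transitions $(q,\alpha,E,p)$ with $q,p\in Q$, where*

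- *$\alpha$ is a word of length $\lambda(q)+1$ whose first $\lambda(q)$ letters are distinct, taken up to $\simeq$;*
- *$\mathsf{dup}(\alpha)\subseteq E\subseteq\{1,\dots,|\alpha|\}$ and $\lambda(p)=|\alpha|-|E|$.*

*For each $q$ and each of the $\lambda(q)+1$ possible classes of $\alpha$, there is at most one transition. The DRA is* complete *if there is always exactly one. Its* number of registers *is $\max_q\lambda(q)$.*

A *configuration* is a pair $(q,\sigma)$, where the *memory* $\sigma$ is a repetition-free word of length $\lambda(q)$. On a letter $a$, a transition $(q,\alpha,E,p)$ with $\sigma a\simeq\alpha$ takes it to $(p,\mathsf{drop}_E(\sigma a))$. A configuration *accepts* a word if the run on that word exists and ends in a final state. A word *distinguishes* two configurations if exactly one of them accepts it.

If the run on $w$ from $(q_0,\epsilon)$ exists, we say that $\mathcal A$ *reads* $w$, and that $w$ *leads to* the last configuration of that run and *reaches* its state. The language of $\mathcal A$ is the set of words accepted by $(q_0,\epsilon)$. Such languages are called *regular*.

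Put $\pi(q,\sigma)=(q,\pi(\sigma))$. We use three immediate facts.

- **(R1)** If $w$ takes $\kappa$ to $\kappa'$, then $\pi(w)$ takes $\pi(\kappa)$ to $\pi(\kappa')$ by the same transitions. In particular, regular languages are closed under renaming.
- **(R2)** Two configurations with the same state are renamings of each other.
- **(R3)** A transition leaving $q$ can be taken, on a suitable letter, from every configuration with state $q$. So every path of transitions from $q_0$ is followed by some word.

**Samples.** A *sample* is a pair $S=(I^+,I^-)$ of finite sets of *positive* and *negative* words, together called *sample words*. Its size is $\|S\|=\sum_{w\in I^+\cup I^-}(|w|+1)$. It is *consistent* if no positive word is a renaming of a negative one. It is *$L$-consistent* if $I^+\subseteq L$ and $I^-\cap L=\emptyset$. A DRA with language $L$ is *consistent with $S$* if $S$ is $L$-consistent.

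## 3 Warm Up: Distinguishing Words in Symmetric DFA

We first give the counting argument for ordinary automata. Consider a complete DFA with transition function $\delta$; its initial state plays no role. A *symmetry* consists of a permutation of the states and a permutation of the letters, both written $\pi$, such that $\delta(\pi(s),\pi(a))=\pi(\delta(s,a))$, and $\pi(s)$ is final iff $s$ is final.

▶ **Lemma 3.** *Suppose that a complete DFA with $N$ states has states $s_1,\dots,s_n$ such that every state is the image of some $s_j$ under a symmetry. Then any two states accepting different languages are distinguished by a word of length less than $n\log_2N$.*

**Proof.** Write $s\sim_i s'$ if $s$ and $s'$ accept the same words of length less than $i$, and let $[s]_i$ be the class of $s$. Each $\sim_{i+1}$ refines $\sim_i$. Moreover $\sim_i$ determines $\sim_{i+1}$: we have $s\sim_{i+1}s'$ iff both or neither are final and $\delta(s,a)\sim_i\delta(s',a)$ for all $a$. So the sequence is constant from the first index $m$ with ${\sim_m}={\sim_{m+1}}$, and states with different languages are distinguished by a word of length less than $m$.

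For a symmetry $\pi$, the state $s$ accepts $w$ iff $\pi(s)$ accepts $\pi(w)$. Hence $|[\pi(s)]_i|=|[s]_i|$ for all $s$ and $i$. Let
$$\Phi_i=\prod_{j=1}^n\big|[s_j]_i\big| .$$
If $i<m$, some class of $\sim_i$ splits into at least two classes of $\sim_{i+1}$. A state $s$ in the smallest piece satisfies $|[s]_{i+1}|\le\frac12|[s]_i|$. Since $s$ is the image of some $s_j$, the same inequality holds for $s_j$. No factor grows, so $\Phi_{i+1}\le\frac12\Phi_i$. Therefore $1\le\Phi_m\le2^{-m}N^n$, that is, $m\le n\log_2N$. ◀

## 4 Learning a Consistent Register Automaton

Fix a consistent sample $S$. The learner adds transitions one at a time. It forgets data and reuses states whenever this does not confuse two words that the sample tells apart.

▶ **Definition 4.** *The sample $S$* separates *two words $x,y$ if, for some word $z$, one of $xz,yz$ is a renaming of a positive word and the other is a renaming of a negative word. A* conflict *of a DRA is a pair of separated words that lead to the same configuration.*

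▶ **Lemma 5.** *A DRA has a conflict iff there are $uz\in I^+$ and $vz'\in I^-$ such that $u$ and $v$ lead to configurations $(q,\sigma)$ and $(q,\tau)$ with $\sigma z\simeq\tau z'$. This can be tested in polynomial time.*

**Proof.** Given such words, choose $\pi$ with $\pi(\tau z')=\sigma z$. Since $|\sigma|=|\tau|$, we have $\pi(\tau)=\sigma$ and $\pi(z')=z$. Then $u$ and $\pi(v)$ both lead to $(q,\sigma)$, and $z$ shows that they are separated.

Conversely, let $x$ and $y$ lead to $(q,\rho)$, with $\pi(xw)\in I^+$ and $\pi'(yw)\in I^-$. Then $\pi(x)$ and $\pi'(y)$ lead to $(q,\pi(\rho))$ and $(q,\pi'(\rho))$, and $\pi(\rho)\pi(w)\simeq\pi'(\rho)\pi'(w)$.

The test examines at most $\|S\|^2$ pairs of factorizations. ◀

**Algorithm description.** In each round, the current automaton $\mathcal A$ lacks a transition from some configuration $(q,\sigma)$ on some letter $a$. We write $\mathcal A[E,p]$ for $\mathcal A$ with the transition $(q,\sigma a,E,p)$ added. We write $\mathcal A[E,\mathsf{new}]$ when the target is a new state, with $|\sigma|+1-|E|$ registers and no outgoing transition.

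**Algorithm 1** (after [2]). Input: a consistent sample $S$.

```
 1  A ← the DRA with one state and no transition
 2  while A does not read some prefix of a sample word do
 3      x = ua ← the least such prefix;  (q,σ) ← the configuration u leads to
 4      E ← dup(σa)
 5      for each position h of σa outside dup(σa), in any order, do
 6          if A[E ∪ {h}, new] has no conflict then E ← E ∪ {h}
 7      if A[E,p] has no conflict for some state p of A with λ(p) = |σ|+1−|E|
 8          then A ← A[E,p], for any such p
 9          else A ← A[E,new]
10  make final exactly the states reached by positive words;  return A
```

▶ **Theorem 6.** *On a consistent sample $S$, Algorithm 1 returns in polynomial time a DRA consistent with $S$.*

**Proof.** Each round makes a further prefix readable, so there are at most $\|S\|$ rounds. A round adds one transition, at most one state and at most one register. Thus all the automata have polynomial size, and a round makes $O(\|S\|)$ conflict tests. By Lemma 5 the running time is polynomial.

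We claim that $\mathcal A$ never has a conflict. Initially it reads only $\epsilon$, and a consistent sample does not separate a word from itself. The automaton adopted in a round has passed a test at line 6 or 7, unless it is $\mathcal A[E,\mathsf{new}]$ with $E=\mathsf{dup}(\sigma a)$.

Suppose that this last automaton has a conflict. Its runs that end in old states are runs of $\mathcal A$, so the conflict consists of words $vb$ and $v'b'$ that reach the new state. Then $v$ and $v'$ lead in $\mathcal A$ to configurations $(q,\tau)$ and $(q,\tau')$ with
$$\tau b\simeq\sigma a\simeq\tau'b'\qquad\text{and}\qquad\mathsf{drop}_E(\tau b)=\mathsf{drop}_E(\tau'b').$$
The erased position, if there is one, holds a copy of the last letter, and the last letter is kept. Hence $b=b'$ and $\tau=\tau'$. Since $vb$ and $v'b$ are separated, so are $v$ and $v'$. They form a conflict of $\mathcal A$, a contradiction. This proves the claim.

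At the end $\mathcal A$ reads all sample words and accepts the positive ones. If it accepted a negative word $v$, then $v$ would reach the same state as some positive word $w$. By (R1) and (R2), a renaming of $v$ would lead to the same configuration as $w$. This would be a conflict, with $z=\epsilon$. ◀

## 5 Identification in the Limit from Polynomial Data

Fix a regular data language $L$. We recall its minimal automaton, describe samples that force Algorithm 1 to build it, and then bound their size.

**The canonical automaton.** A datum $d$ occurring in $u$ is *memorable* in $u$ if there are a word $z$ and a datum $b$ not occurring in $uz$ such that exactly one of $uz$ and $u(z[d/b])$ is in $L$. The word $\mathit{mem}(u)$ lists the memorable data of $u$ in the order of their last occurrences. Put $u\equiv_Lv$ if $|\mathit{mem}(u)|=|\mathit{mem}(v)|$ and, for all $z,z'$,
$$\mathit{mem}(u)\,z\simeq\mathit{mem}(v)\,z'\quad\text{implies}\quad(uz\in L\iff vz'\in L).$$

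▶ **Theorem 7** (Benedikt, Ley and Puppis [4]). *The relation $\equiv_L$ is an equivalence of finite index. The language $L$ is recognized by a complete DRA $\mathcal A_L$ whose states are the classes of $\equiv_L$, and in which every word $u$ leads to $([u],\mathit{mem}(u))$.*

This is the *minimal DRA* of $L$. Up to isomorphism, it is the only complete DRA for $L$ that minimizes both the states and the stored data [4].

Call two words $x,y$ *$L$-distinct* if, for some $z$, exactly one of $xz,yz$ is in $L$. Unfolding the definitions shows that no register and no state of $\mathcal A_L$ is redundant.

▶ **Lemma 8.** *Let $x$ lead to $(r,\rho)$ in $\mathcal A_L$.*

1. *For each $d$ in $\rho$ there is $b$ not occurring in $x$ such that $x$ and $x[d/b]$ are $L$-distinct.*
2. *If $y$ leads to $(p,\rho)$ with $p\ne r$, then $x$ and $y$ are $L$-distinct.*

**Proof.** (1) Take $z$ and $b$ witnessing that $d$ is memorable in $x$. The swap of $d$ and $b$ maps $x(z[d/b])$ to $(x[d/b])z$. So exactly one of $xz$ and $(x[d/b])z$ is in $L$.

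(2) Since $x\not\equiv_Ly$, there are $z,z'$ with $\rho z\simeq\rho z'$ such that exactly one of $xz,yz'$ is in $L$. A renaming that maps $\rho z'$ to $\rho z$ fixes $(p,\rho)$. By (R1), $yz\in L$ iff $yz'\in L$. ◀

**Characteristic samples.** Let $\mathcal A_L$ have $n$ states and $k$ registers. For each state $p$, let $u_p$ be the least word that reaches $p$. For each transition $t$, let $x_t$ be the least word whose run ends with $t$. All states are reachable, so by (R3) these words exist, with $|u_p|<n$ and $|x_t|\le n$. In particular $k<n$.

▶ **Definition 9.** *An $L$-consistent sample $S$ is* characteristic *for $L$ if all $u_p$ and all $x_t$ are sample words, and the following hold for every transition $t$, where $x_t$ leads to $(r,\rho)$ in $\mathcal A_L$.*

- **(C1)** *For each $d$ in $\rho$, the sample separates $x_t$ from $x_t[d/b]$ for some $b$ not occurring in $x_t$.*
- **(C2)** *For each state $p\neq r$ with $\lambda(p)=\lambda(r)$, the sample separates $x_t$ from some renaming of $u_p$ that leads to $(p,\rho)$.*

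Every $L$-consistent sample that contains a characteristic sample is itself characteristic. Condition (C1) stops the learner from erasing a useful register, and (C2) stops it from choosing a wrong target.

▶ **Theorem 10.** *If $S$ is characteristic for $L$, then Algorithm 1 returns a DRA isomorphic to $\mathcal A_L$, whatever choices it makes at lines 5 and 8.*

**Proof.** Since $S$ is $L$-consistent and $L$ is closed under renaming, separated words are $L$-distinct. Hence $\mathcal A_L$ has no conflict.

We show by induction on the rounds that, up to the names of states, $\mathcal A$ is a *part* of $\mathcal A_L$: it consists of the initial state and some further states and transitions of $\mathcal A_L$. A word read by a part leads to the same configuration there as in $\mathcal A_L$, so a part has no conflict.

Consider a round, with $x=ua$ and $(q,\sigma)$ as at line 3. Let $t=(q,\sigma a,E^*,r)$ be the last transition of the run of $\mathcal A_L$ on $x$, and let $\rho=\mathsf{drop}_{E^*}(\sigma a)$. We prove that the round adds exactly $t$.

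*The word.* The transition $t$ is missing from $\mathcal A$, so $\mathcal A$ does not read the sample word $x_t$. As $x_t\le x$, the choice of $x$ gives $x=x_t$.

Also, $\mathcal A$ reads $u_p$ for each of its states $p$. This is clear for the initial state. Any other $p$ was created in an earlier round, for a word $x'<x$ that reaches $p$. So the sample word $u_p\le x'$ is smaller than $x$, and is therefore read.

*The registers.* We claim that, for $E\supseteq\mathsf{dup}(\sigma a)$, the automaton $\mathcal A[E,\mathsf{new}]$ has no conflict iff $E\subseteq E^*$. It follows that lines 4–6 compute $E^*$.

Suppose $E\subseteq E^*$. If two words lead to the same configuration of $\mathcal A[E,\mathsf{new}]$, they do so in $\mathcal A_L$ as well. For an old state the runs are the same. For the new state, $\mathcal A_L$ goes to $r$ and erases the same further positions from two equal memories. So there is no conflict.

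Suppose instead that $h\in E\setminus E^*$, and let $d=(\sigma a)[h]$. Then $d$ occurs in $\rho$. It does not occur in $\mathsf{drop}_E(\sigma a)$, because the positions outside $\mathsf{dup}(\sigma a)$, which include $h$, hold distinct data. Take $b$ from (C1). It does not occur in $x$, hence not in $\sigma a$. The swap of $d$ and $b$ therefore maps $x$ to $x[d/b]$ and fixes the configuration to which $x$ leads in $\mathcal A[E,\mathsf{new}]$. By (R1), these two words form a conflict.

*The target.* Let $p\neq r$ be a state of $\mathcal A$ with $\lambda(p)=|\rho|$, and let $y$ be the renaming of $u_p$ given by (C2). Since $\mathcal A$ reads $u_p$, it reads $y$. In $\mathcal A[E^*,p]$ both $x$ and $y$ lead to $(p,\rho)$, which is a conflict. So no state other than $r$ can be chosen.

If $r$ is a state of $\mathcal A$, then $\mathcal A[E^*,r]$ is a part of $\mathcal A_L$, and line 8 adopts it. Otherwise line 9 creates a state, which we name $r$. In both cases the round adds $t$, which completes the induction.

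At the end $\mathcal A$ reads every $u_p$ and every $x_t$, so it has all the states and transitions of $\mathcal A_L$. A state reached by a positive word is final in $\mathcal A_L$. Conversely, if $p$ is final in $\mathcal A_L$, then $u_p$ is positive. So line 10 selects the right final states. ◀

**Polynomial size.** It remains to separate the pairs in Definition 9 by short suffixes. Over a finite set of data, a DRA is an exponentially large but highly symmetric DFA, to which Lemma 3 applies.

▶ **Theorem 11.** *In a complete DRA with $n$ states and $k$ registers, any two configurations that accept different languages are distinguished by a word of length less than*
$$\ell(n,k)=n\log_2\big(n(2k+1)^k\big).$$
*For an incomplete DRA, the same holds with $\ell(n+1,k)$.*

**Proof.** The second statement follows from the first by adding a rejecting sink without registers.

Choose a set $\Sigma$ of $2k+1$ data that contains the data of the two given configurations. The configurations with memory in $\Sigma^*$ are the states of a complete DFA $\mathcal B$ over $\Sigma$, and there are at most $n(2k+1)^k$ of them. By (R1), every permutation of $\Sigma$ induces a symmetry of $\mathcal B$. Any two repetition-free words of the same length over $\Sigma$ are related by such a permutation. So the hypothesis of Lemma 3 holds, with one configuration $s_j$ for each of the $n$ states of the DRA.

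It now suffices to show that if two states $\kappa,\kappa'$ of $\mathcal B$ are distinguished by a word $w\in\mathcal D^*$, then they are distinguished by a word in $\Sigma^*$. We use induction on $|w|$, the case $w=\epsilon$ being trivial.

Let $w=az$. If $a\notin\Sigma$, pick $b\in\Sigma$ stored in neither $\kappa$ nor $\kappa'$, which is possible since $|\Sigma|>2k$. The swap of $a$ and $b$ fixes both configurations, so by (R1) the image of $w$ also distinguishes them. We may thus assume $a\in\Sigma$. The $a$-successors of $\kappa$ and $\kappa'$ are then states of $\mathcal B$ distinguished by $z$. By induction they are distinguished by some $z'\in\Sigma^*$, and $az'$ distinguishes $\kappa$ and $\kappa'$. ◀

▶ **Theorem 12.** *If $\mathcal A_L$ has $n$ states and $k$ registers, then $L$ has a characteristic sample $S_L$ with $O(n^2(k+1))$ words, each of length at most $n+\ell(n,k)$. In particular,*
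$$\|S_L\|=O\big(n^3(k+1)^2\log(2n)\big).$$

**Proof.** There are at most $n(k+1)$ transitions. For each of them, (C1) and (C2) ask for at most $k+n-1<2n$ pairs to be separated. By Lemma 8 we can choose each pair $(x,y)$ to be $L$-distinct; the renaming of $u_p$ needed in (C2) exists by (R1) and (R2).

The words $x$ and $y$ have length at most $n$, and they lead to configurations of $\mathcal A_L$ with different languages. Theorem 11 gives a word $z$ with $|z|<\ell(n,k)$ such that exactly one of $xz,yz$ is in $L$. Let $S_L$ consist of these words $xz$ and $yz$, together with all $u_p$ and $x_t$, labelled according to $L$. It is characteristic by construction. Finally, $k<n$ gives $\ell(n,k)\le n(k+1)\log_2(2n)$. ◀

Theorem 6 is item 1 of Theorem 1, and Theorems 10 and 12 give item 2. This completes the proof.

The data in $S_L$ can also be taken small. Replacing each word by its least renaming preserves separation and fixes every $u_p$ and $x_t$. A word of length $m$ then uses only the $m$ least data. For $\mathcal D=\mathbb N$, the sample therefore has polynomial size in bits as well.

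▶ **Remark 13** (Comparison with [2]). Algorithm 1 makes the same decisions as Algorithms 2 and 3 of [2]. Their completability test checks that the configurations described in Lemma 5 do not exist, and that no negative word is accepted. The first condition implies the second, as at the end of the proof of Theorem 6, because their final states are always reached by positive words.

Moreover, a sample that is characteristic in the sense of [2, Definition 15] satisfies Definition 9. Its set $St$ contains the words $u_p$. Its set $Tr$ contains the words $x_t$, since for $t$ leaving $q$, the word $x_t$ is $u_q$ followed by the least letter that triggers $t$. Its set $Mem$ gives (C1), by the swap in Lemma 8, and its set $D$ gives (C2), by the renaming in Lemma 5. Theorems 6, 10 and 11 thus recover Theorems 11, 16 and 18 of [2], respectively.

## 6 Future work

We have not tried to optimize the bounds, and we do not claim to improve on those that subgroup chains can give. It would be interesting to determine the worst-case length of a shortest distinguishing word in terms of $n$ and $k$. Our argument also depends on equality being the only test. A finite linear order has no nontrivial symmetry, so automata that compare data by order would need a different idea.
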